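\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ep}{\varepsilon}

\title{\LARGE\bf Tangential Smoothness of Null Controls\\ for the Heat Equation on a Rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how smooth a null control of the heat equation on a rectangle, acting as the flux through one side, can be along that side. Flatness gives Gevrey order $1/2$. We show that for almost every aspect ratio, all $L^2$ states have null controls with $k$th tangential derivative $O(\exp(-e^{k^\beta}))$ if and only if $\beta<1$. When the squared aspect ratio is rational, the bound $O(\exp(-k^{c\log\log k}))$ can be achieved for all states if $c<1/\log 2$, and cannot if $c>1/\log 2$.
\end{abstract}

\section{Introduction}

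Null controls for the heat equation were built by the moment method in dimension one \cite{FR}, and by Carleman estimates in general domains \cite{LR,FI}. Direct constructions, which produce very smooth controls, go back to \cite{Jones,Littman}.

On a rectangle, Martin, Rosier and Rouchon \cite{MRR} used flatness to obtain a control which is Gevrey of any order $s\in(1,2)$ in time and of order $1/2$ along the controlled side. They extended this to cylinders in \cite{MRR2}. The time regularity involved in flatness has since been described exactly in dimension one \cite{DL}. For the tangential variable we know of no result going below the order $1/2$, and of no lower bound.

This paper addresses both questions for the system of \cite{MRR}, set in $\Omega:=(0,L)\times(0,1)$:
\begin{align}
\theta_t&=\Delta\theta &&\text{in }\Omega,\label{eq:heat}\\
\theta_{x_2}&=u(t,x_1)&&\text{on the side }x_2=1,\\
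\partial_\nu\theta&=0&&\text{on the other sides}.\label{eq:bc}
\end{align}
A \emph{null control} for $\theta(0)=\theta_0\in L^2(\Omega)$ is a function $u\in L^2((0,T)\times(0,L))$ such that $\theta(T)=0$.

Gevrey order $1/2$ means $|\partial_{x_1}^ku|\le C^{k+1}\sqrt{k!}$. We show that the derivatives can instead be made to decay, $|\partial_{x_1}^ku|\le Ce^{-\omega_k}$, at a rate which depends on the arithmetic of $L$. More precisely, for any $T>0$:
\begin{itemize}
\item For almost every $L$, all states have null controls with $\omega_k=\exp(k/\log^7k)$. For every $L$, only the states independent of $x_1$ have null controls with $\omega_k=\exp(k/\log k)$.
\item If $L^2\in\mathbb Q$, as in the numerical example of \cite{MRR}, all states have null controls with $\omega_k=k^{c\log\log k}$ when $c<1/\log2$. Some state has none when $c>1/\log2$.
\item For every $L$, all states have null controls with $\omega_k=k^{c\log\log k}$ when $c<1/(3\log2)$.
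\end{itemize}
The controls remain Gevrey of any order $s>1$ in time.

We first solve an interpolation problem on the spectrum by polynomials of very low degree in the tangential frequency (section~\ref{sec:interp}). This gives controls which are polynomial in $x_1$, and we chain them by the iteration of Lebeau and Robbiano \cite{LR} (section~\ref{sec:control}). The general lower bound comes from counting the zeros of a function of two complex variables (section~\ref{sec:lower}). The one for rational $L^2$ comes from multiple eigenvalues, a known obstruction to finite-dimensional controls \cite{BT}.

In the sequel $\alpha:=L^{-2}$, $e_0:=L^{-1/2}$, and $e_j(x_1):=\sqrt{2/L}\cos(j\pi x_1/L)$ for $j\ge1$. For $p=(j,n)\in\mathbb N^2$ we set
\[
\mu_p:=\alpha j^2+n^2,\quad \varphi_p:=\kappa_ne_j(x_1)\cos\bigl(n\pi(1-x_2)\bigr),
\]
with $\kappa_0=1$ and $\kappa_n=\sqrt2$ otherwise. The coordinates of $\theta$ in the orthonormal basis $(\varphi_p)$ satisfy $\dot\theta_p=-\pi^2\mu_p\theta_p+\kappa_nu_j$, where $u_j:=\int_0^Lue_j\,dx_1$. Hence $u$ is a null control if and only if
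\begin{equation}\label{eq:moment}
\theta_{0,p}+\kappa_n\int_0^Te^{\pi^2\mu_pt}u_j(t)\,dt=0\quad\text{for all }p.
\end{equation}
The letters $C,c$ denote positive constants that may change, and $|p-q|$ is the sup-norm distance.

Unlike \cite{MRR}, we claim no smoothness of $\theta$ at the corners. This would force the odd derivatives of $u$ to vanish at $x_1=0,L$, and the order $1/2$ is then optimal. Indeed an order $\sigma\in(0,1/2)$ would give $|u_j|\le Ce^{-cj^{1/\sigma}}$, which contradicts \eqref{eq:moment} when $\theta_{0,(j,0)}=1/j$ for $j\ge1$.

\section{Interpolation on the spectrum}\label{sec:interp}

For a large integer $l$ let
\begin{gather*}
R:=2^l,\qquad S:=\{1,\dots,R\}\times\{0,\dots,R\},\\
\tau_l:=(l\log^{3/2}l)^{-1},\qquad D_l:=\tau_lR^2.
\end{gather*}
Notice $\sum\tau_l<\infty$. The norm $\|F\|$ of a polynomial is the sum of the moduli of its coefficients; it is submultiplicative. For a polynomial $F(X,Z)$ we write $F[p]:=F(j^2/R^2,\mu_p/R^2)$.

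A sequence of integers $(N_l)$ is \emph{admissible} if for all large $l$ we have $N_l\le R$, and every $f:S\to\mathbb R$ is of the form $f(p)=F[p]$ with
\[
\deg_XF\le N_l,\quad \deg_ZF\le D_l,\quad \|F\|\le e^{D_l}\max|f|.
\]
We look for small admissible sequences. The starting point is a version of the classical interpolation on separated sets.

\begin{lem}\label{lem:sep}
Let $B\ge1$, $r\le4$ and $n_1,\dots,n_r\ge1$. Let $\mathcal A\subset[0,B]^r$ satisfy $\max_in_i|a_i-a_i'|\ge1$ for all distinct $a,a'\in\mathcal A$. There is a linear map sending each $f:\mathcal A\to\mathbb R$ to a polynomial $G$, of degree at most $C_0n_i$ in its $i$th variable, such that
\[
G(a_1^2,\dots,a_r^2)=f(a),\qquad \|G\|\le e^{C_0\sum n_i}\max|f|.
\]
The constant $C_0$ depends only on $B$.
\end{lem}
\begin{proof}
For odd $m$ let $\phi_m(t):=\bigl(\frac{2B}{mt}T_m(\frac t{2B})\bigr)^2$, where $T_m$ is the Chebyshev polynomial. It is an even polynomial, $\phi_m(0)=1$, and $0\le\phi_m(t)\le\min(1,(2B/mt)^2)$ for $|t|\le2B$. Given $K\ge1$, let $m_i$ be the least odd integer above $2BKn_i$, and set
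\[
\Pi_a(t):=\prod_i\bigl(\phi_{m_i}(t_i-a_i)+\phi_{m_i}(t_i+a_i)\bigr).
\]
Then $\Pi_a(a)\ge1$, and for $a'\ne a$
\[
0\le\Pi_a(a')\le\frac{2^r}{K^2}\prod_i\min\bigl(1,(n_i|a_i-a_i'|)^{-2}\bigr).
\]
A half-open box with sides $1/n_i$ contains at most one point of $\mathcal A$. Hence $\sum_{a\neq a'}\Pi_a(a')\le1/2$ for a suitable absolute $K$. By diagonal dominance, $f$ is interpolated by a unique combination of the $\Pi_a$, with coefficients at most $2\max|f|$. Each $\Pi_a$ is a polynomial in the $t_i^2$, of degrees less than $m_i$, and is bounded by $2^r$ on $[0,B]^r$. Its norm is thus at most $e^{C\sum n_i}$, and so is $|\mathcal A|$.
\end{proof}

Given two parameters $N,d$, we say that $p\ne q$ \emph{collide} if
\[
|p-q|<R/N\quad\text{and}\quad|\sqrt{\mu_p}-\sqrt{\mu_q}|<R/d.
\]
On a subset of $S$ without collisions, lemma~\ref{lem:sep} applies to the points $(j,n,\sqrt{\mu_p})/R$ with $(n_i)=(N,N,d)$. It gives a polynomial in $(X,Y,Z)$, from which we eliminate $Y=Z-\alpha X$. The next lemma bounds the number of collisions.

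\begin{lem}\label{lem:pairs}
Let $1\le H\le R'$ and $W\ge\log R'\ge1$. There are at most $C_\alpha R'HW$ pairs $p\neq q$ in $\mathbb N^2\cap[0,R']^2$ with $|p-q|\le H$ and $|\mu_p-\mu_q|\le W$.
\end{lem}
\begin{proof}
We first count the integers $1\le h,h'\le H$ and $1\le\xi,\xi'\le2R'$ with $|h\xi-h'\xi'|\le V$. Fix $h,h'$, with greatest common divisor $g$. There are at most $1+2V/g$ possible values of $h\xi-h'\xi'$, and each is taken at most $3R'g/\max(h,h')$ times. The count is therefore at most
\begin{equation}\label{eq:energy}
3R'\sum_{h,h'\le H}\frac{g+2V}{\max(h,h')}\le CR'H(\log R'+V).
\end{equation}

Now write $q=(j',n')$. If $j=j'$ then $n\le W$, and if $n=n'$ then $j\le W/\alpha$. These cases give $O(R'HW)$ pairs. Otherwise $|j^2-j'^2|=h\xi$ with $h=|j-j'|$ and $\xi=j+j'$, likewise $|n^2-n'^2|=h'\xi'$, and $|\alpha h\xi-h'\xi'|\le W$. Let $\nu_i$ and $\nu_i'$ count the $(h,\xi)$ for which $\alpha h\xi$, respectively $h\xi$, lies in $[iW,(i+1)W)$. The number of pairs is at most
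\[
4\sum_{|i-i'|\le1}\nu_i\nu'_{i'}\le6\sum_i(\nu_i^2+\nu_i'^2).
\]
We conclude by \eqref{eq:energy} with $V=W/\alpha$ and $V=W$.
\end{proof}

\begin{lem}\label{lem:all}
Let $\gamma=1$ if $L^2\in\mathbb Q$ and $\gamma=3$ otherwise. There is an admissible sequence with
\[
\log N_l\le(\gamma\log2+o(1))\frac{\log R^2}{\log\log R^2}.
\]
\end{lem}
\begin{proof}
Let $m_l$ be the largest size of a cluster $\{q\in S:|\mu_q-\mu_p|\le R^{-3}\}$, $p\in S$. Take $N:=l^5$ and $d:=\lceil R^2/l^2\rceil$. A collision implies $|\mu_p-\mu_q|\le Cl^2$. By lemma~\ref{lem:pairs}, the set $E$ of points of $S$ which collide with another has at most $CR^2/l^3$ elements.

Fix $p\in S$. There is no collision in $(S\setminus E)\cup\{p\}$, so lemma~\ref{lem:sep} gives a polynomial equal to $1$ at $p$ and to $0$ on the rest of this set. For each $q=(j',n')\in E\setminus\{p\}$ we multiply it by
\begin{equation}\label{eq:factor}
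\frac{R^2Z-\mu_q}{\mu_p-\mu_q}
\end{equation}
if $q$ is outside the cluster of $p$. If $q$ is inside, then $j'\neq j$, and we multiply by $(R^2X-j'^2)/(j^2-j'^2)$. Each factor has norm $e^{O(l)}$. The product interpolates the indicator of $p$ on $S$. Its degree in $X$ is at most $Cl^5+m_l$. Its degree in $Z$ and the logarithm of its norm are $O(R^2/l^2+lm_l)$. It thus suffices to prove the stated bound for $\log m_l$.

For $q$ in the cluster of $p$, the integer vector $\delta:=(j'^2-j^2,n'^2-n^2)$ satisfies $|\delta|\le R^2$ and $|\alpha\delta_1+\delta_2|\le R^{-3}$. The determinant of two such vectors has modulus at most $2/R$, so they are collinear. For large $l$ the entries of a nonzero $\delta$ are nonzero and of opposite signs. The cluster therefore lies on an ellipse $a_1j'^2+a_2n'^2=M$, with integers $1\le a_1,a_2\le R^2$. If $\alpha$ is rational we may use a fixed fraction $a_1/a_2=\alpha$. In both cases $a_1M\le CR^{2\gamma}$.

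The numbers $a_1j'+n'\sqrt{-a_1a_2}$ are integers of norm $a_1M$ in an imaginary quadratic field. Such a field has at most $6$ units, and has no more ideals of norm $a_1M$ than $a_1M$ has divisors. An integer up to $x$ has at most $2^{(1+o(1))\log x/\log\log x}$ divisors \cite[Thm.~317]{HW}, which gives the bound.
\end{proof}

For typical $L$ we want $N_l$ close to $l$. There are then too many collisions to be removed by the factors \eqref{eq:factor}. We treat $\alpha$ as one more variable, since a given point takes part in few collisions on average over $\alpha$. Averaging over the quadratic form is borrowed from the study of pair correlations \cite{Sarnak}. The dimension count in step~2 is in the spirit of the polynomial method, see \cite{NW}.

\begin{lem}\label{lem:generic}
For almost every $L$ there is an admissible sequence with $N_l=O(l\log^6l)$.
\end{lem}
\begin{proof}
It suffices to treat almost every $\alpha$ in an interval $I=[a,2a]$, $a>0$. Let
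\[
N:=\lceil l\log^5l\rceil,\quad d:=\lceil R^2/N\rceil,\quad h:=\lceil3\log_2l\rceil,
\]
and $S':=\{p\in S:\min(j,n)\ge N^2\}$. For large $l$ we have $|S\setminus S'|\le R^2/l^3$. Steps 1--3 depend on $I$, but not on a particular $\alpha$.

\emph{Step 1: collisions on average.} We claim that for $p\in S'$
\begin{equation}\label{eq:average}
\int_I\#\{q\in S':q\text{ collides with }p\}\,d\alpha\le C.
\end{equation}
With $\delta$ as above, a collision implies
\[
|\alpha\delta_1+\delta_2|\le w:=C\max(j,n)N/R\le CN.
\]
Each $\delta_i$ is zero or has modulus at least $N^2$. So both are nonzero and $|\delta_1|\asymp|\delta_2|$. A given $q$ collides with $p$ on a set of $\alpha$ of measure at most $2w/|\delta_1|$.

Suppose $n\ge j$. There are at most $2R/N$ choices of $j'$. For each of them there are at most $C|\delta_1|/n$ choices of $n'\neq n$, because $|\delta_2|\ge n|n'-n|$. The integral is thus at most $CRw/(Nn)\le C$. If $j>n$ we exchange the roles of the two coordinates.

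\emph{Step 2: a dimension count.} Let $C_0$ be given by lemma~\ref{lem:sep} for $B=\sqrt{2a+1}$. Let $\mathcal P$ be the space of polynomials $G(\alpha,X,Y,Z)$ of degree at most $C_0d$ in each of $\alpha,Z$ and at most $C_0N$ in each of $X,Y$. For $G\in\mathcal P$,
\[
G_p(\alpha):=G\Bigl(\alpha,\frac{j^2}{R^2},\frac{n^2}{R^2},\frac{\alpha j^2+n^2}{R^2}\Bigr)
\]
has degree at most $2C_0d$. Call $p\in S'$ \emph{free} from a set $A\subset S'$ if some $G\in\mathcal P$, called a witness, satisfies
\[
G_q\equiv0\ \ (q\in A),\quad\|G\|\le e^{4C_0d},\quad\max_I|G_p|\ge1.
\]
Otherwise $p$ is \emph{tied} to $A$. We claim that the set $A'$ of points tied to $A$ satisfies
\begin{equation}\label{eq:tied}
|A'|\le C_1|A|.
\end{equation}

By \eqref{eq:average}, for $\alpha$ in at least half of $I$ there are at most $C|A'|$ colliding pairs in $A'$. For such $\alpha$, a greedy choice gives $c|A'|$ points of $A'$ without collisions. We can select $cd$ of these values of $\alpha$ with square roots at least $1/d$ apart. This produces at least $cd|A'|$ nodes $(\sqrt\alpha,j/R,n/R,\sqrt{\mu_p}/R)$, with $p\in A'$, to which lemma~\ref{lem:sep} applies with $(n_i)=(d,N,N,d)$.

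The interpolants form a subspace of $\mathcal P$ of dimension at least $cd|A'|$. No nonzero $G$ in it has $G_q\equiv0$ for all $q\in A$. Indeed, after division by its largest value at a node, it would be a witness for a point of $A'$. These vanishing conditions amount to at most $(2C_0d+1)|A|$ linear equations, whence \eqref{eq:tied}.

\emph{Step 3: halving.} Fix an integer $Q\ge4C_1$. Let $U\subset S'$ with $|U|>R^2/l^3$, so that $|U|\ge Q^h$ for large $l$. Label the points of $U$ by words in $\{1,\dots,Q\}^h$, using each word at most $2|U|/Q^h$ times. Let $A_{i,b}$ be the set of points whose $i$th letter is $b$.

The sizes of these sets add up to $h|U|$. By \eqref{eq:tied}, at least half of the points of $U$ are tied to at most $2C_1h\le Qh/2$ of them. Call these points \emph{good}. For a good point $p$, choose a witness for each $A_{i,b}$ from which it is free. Let $t_i$ be the number of $b$ such that $p$ is tied to $A_{i,b}$. The set $E_p$ of the $q\in U$ for which no chosen witness has $G_q\equiv0$ satisfies
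\[
|E_p|\le\frac{2|U|}{Q^h}\prod_{i=1}^ht_i\le\frac{2|U|}{2^h}\le\frac{2R^2}{l^3},
\]
by the inequality of arithmetic and geometric means.

Start from $U_1:=S'$, and obtain $U_{i+1}$ from $U_i$ by removing its good points. After $h'\le h$ steps we reach $|U_{h'+1}|\le R^2/l^3$. Each removed point has at most $Qh$ witnesses.

\emph{Step 4: choice of $\alpha$.} The Remez inequality \cite{BE} gives $\max_I|g|\le(4|I|/|I'|)^m\sup_{I'}|g|$ for $\deg g\le m$ and measurable $I'\subset I$. So each witness of $p$ satisfies
\begin{equation}\label{eq:remez}
|G_p(\alpha)|\ge l^{-12C_0d}
\end{equation}
outside a set of measure $4|I|l^{-6}$. Call a removed point \emph{unlucky} if \eqref{eq:remez} fails for one of its witnesses. The set of $\alpha$ having more than $R^2/l^3$ unlucky points has measure $O(h/l^3)$, which is summable in $l$. By the Borel--Cantelli lemma, almost every $\alpha$ avoids these sets for large $l$.

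Almost every $\alpha$ also satisfies $\operatorname{dist}(m\alpha,\mathbb Z)\ge cm^{-2}$ for all $m\ge1$. Then the $\mu_p$ are distinct, and all the factors \eqref{eq:factor} have norm $e^{O(l)}$. We fix $\alpha$ with both properties.

\emph{Step 5: interpolation.} Let $E$ be the union of $S\setminus S'$, of $U_{h'+1}$ and of the unlucky points, so that $|E|\le3R^2/l^3$. Let $p\in U_i\setminus(U_{i+1}\cup E)$. Multiply the polynomials $G(\alpha,X,Z-\alpha X,Z)/G_p(\alpha)$ over the witnesses $G$ of $p$, and the factors \eqref{eq:factor} over $q\in(E\cup E_p)\setminus\{p\}$. The product $F^p$ equals $1$ at $p$ and vanishes on the rest of $U_i\cup E$. By \eqref{eq:remez},
\begin{gather*}
\deg_XF^p\le CN\log l,\qquad\deg_ZF^p\le Cd\log l,\\
\|F^p\|\le e^{Cd\log^2l}.
\end{gather*}

Let $|f|\le1$ on $S$. Start from the Lagrange polynomial $F(Z)$ interpolating $f$ on $E$, which has norm at most $e^{Cd}$. For $i=h',\dots,1$ replace $F$ by
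\[
F+\sum_{p\in U_i\setminus(U_{i+1}\cup E)}\bigl(f(p)-F[p]\bigr)F^p.
\]
After this operation $F$ interpolates $f$ on $U_i\cup E$, hence on $S$ at the end. Since $|F[p]|\le(1+\alpha)^{\deg_ZF}\|F\|$, each operation multiplies $1+\|F\|$ by at most $e^{Cd\log^2l}$. The final norm is at most $e^{Cd\log^3l}$, and $d\log^3l=o(D_l)$.
\end{proof}

\section{Null controllability}\label{sec:control}

We now turn interpolating polynomials into controls. The variable $Z$ becomes a time derivative, as in flatness. The variable $X$ is realized by the profiles
\[
b_k(x_1):=\sum_{j\ge1}j^{-2k}e_j(x_1),\qquad k\ge1.
\]
The function $b_1$ is quadratic on $[0,L]$, and $b_k''=-\pi^2\alpha b_{k-1}$ for $k\ge2$. Thus $b_k$ is a rescaled Bernoulli polynomial of degree $2k$, and all its derivatives are bounded by $C^k$. Let $\mathcal H\subset L^2(\Omega)$ be the closed span of the $\varphi_p$ with $j\ge1$.

\begin{lem}\label{lem:stage}
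Let $(N_l)$ be admissible. For large $l$ and any initial state $\vartheta\in\mathcal H$, there is a control on $[0,\tau_l]$, polynomial of degree at most $2N_l+2$ in $x_1$, such that $\theta(\tau_l)\in\mathcal H$, $\theta_p(\tau_l)=0$ for $p\in S$, and
\[
\|\theta(\tau_l)\|_{L^2}+\sup_{k\ge0}\|\partial_{x_1}^ku\|_\infty\le e^{C_2D_l}\|\vartheta\|_{L^2}.
\]
The constant $C_2$ depends only on $L$.
\end{lem}
\begin{proof}
There is a nonnegative $\psi\in C_c^\infty(0,\tau_l)$ with integral $1$ and $|\psi^{(i)}|\le(CR^2)^{i+1}$ for $i\le D_l$. To get it, convolve a smooth bump with $\lceil D_l\rceil+1$ normalized indicators of intervals of length $1/(4R^2)$.

Write $N=N_l$, and let $F=\sum_{k=0}^NX^kF_k(Z)$ interpolate
\[
f(p):=-\frac{j^{2N+2}\,\vartheta_p}{\kappa_n\int e^{\pi^2\mu_pt}\psi(t)\,dt}
\]
on $S$. Notice $|f|\le R^{2N+2}\|\vartheta\|_{L^2}$. Set
\[
u(t,x_1):=\sum_{k=0}^N\frac{b_{N+1-k}(x_1)}{R^{2k}}\,F_k\Bigl(\frac{-\partial_t}{\pi^2R^2}\Bigr)\psi(t).
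\]
Then $u_0=0$, and integrating by parts gives for $p\in S$
\[
\kappa_n\int e^{\pi^2\mu_pt}u_j\,dt=\frac{\kappa_nF[p]}{j^{2N+2}}\int e^{\pi^2\mu_pt}\psi\,dt=-\vartheta_p.
\]
Hence $\theta_p(\tau_l)=0$. The bound on $u$ follows from those on $F$, $\psi$ and $b_k$, since $Nl=o(D_l)$. The bound on $\theta$ follows from $|\theta_p(\tau_l)|\le|\vartheta_p|+C\|u\|_\infty/\mu_p$ and $\sum_{p\ne0}\mu_p^{-2}<\infty$.
\end{proof}

\begin{thm}\label{thm:upper}
Set $\omega_k:=0$ for $k\le2$, and for $k\ge3$ consider one of the following cases:
\begin{enumerate}
\item $\omega_k=\exp(k/\log^7k)$, and $L$ lies outside a fixed set of measure zero;
\item $\omega_k=k^{c\log\log k}$ with $c<1/\log2$, and $L^2\in\mathbb Q$;
\item $\omega_k=k^{c\log\log k}$ with $c<1/(3\log2)$, and $L$ is arbitrary.
\end{enumerate}
Then for all $T>0$, $s>1$ and $\theta_0\in L^2(\Omega)$, there are a null control $u$ of \eqref{eq:heat}--\eqref{eq:bc} and a constant $C$ such that on $[0,T]\times[0,L]$
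\[
|\partial_t^m\partial_{x_1}^ku|\le C^{m+1}m!^s\,e^{-\omega_k},\qquad m,k\ge0.
\]
\end{thm}
\begin{proof}
The component of $\theta_0$ orthogonal to $\mathcal H$ depends only on $x_2$. By \cite[Thm.~3]{MRR2} it has a null control independent of $x_1$ and Gevrey of order $s$. We may thus assume $\theta_0\in\mathcal H$.

For $l=l_0,l_0+1,\dots$ we apply the control of lemma~\ref{lem:stage}, and then the zero control for a time $K\tau_l$. During this pause only modes with $\mu_p\ge\min(1,\alpha)R^2$ are present. Since $D_{l+1}\le4D_l$, we can fix $K$ so that stage $l$ multiplies the norm of the state by at most $e^{-(C_2+1)D_{l+1}}$. We then fix $l_0$ so large that the total duration is at most $T/2$. The state tends to zero, and we set $u=0$ afterwards.

During stage $l$, all the $\partial_{x_1}^ku$ are bounded by $Ce^{-D_l}$, and they vanish for $k>2N_l+2$. As $D_l$ increases,
\begin{equation}\label{eq:decay}
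\|\partial_{x_1}^ku\|_\infty\le Ce^{-D_{l(k)}},
\end{equation}
where $l(k)$ is the least $l\ge l_0$ with $2N_l+2\ge k$. Notice $\log D_l\sim\log R^2=l\log4$. With the sequence of lemma~\ref{lem:generic}, $k/\log^6k=O(l(k))$. With that of lemma~\ref{lem:all},
\[
\log D_{l(k)}\ge\Bigl(\frac1{\gamma\log2}-o(1)\Bigr)\log k\,\log\log k.
\]
In all three cases $D_{l(k)}\ge\omega_k$ for large $k$.

Finally let $\chi\ge0$ be Gevrey of order $s$, supported in $[0,T/2]$, with integral $1$. Apply the construction to the state with coordinates $\theta_{0,p}/\int e^{\pi^2\mu_pt}\chi\,dt$, which is in $\mathcal H$, and convolve the control with $\chi$ in time. The result satisfies \eqref{eq:moment} for $\theta_0$, and \eqref{eq:decay} gives the required estimate.
\end{proof}

\section{Lower bounds}\label{sec:lower}

A very smooth control defines a holomorphic function of two variables, which by \eqref{eq:moment} nearly vanishes on the spectrum. We show that this gives it too many zeros. The following lemma, a variant of the cross theorem of Bernstein and Siciak \cite{Siciak}, reduces the count to one variable. Here $\mathbb D$ is the unit disc.

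\begin{lem}\label{lem:cross}
There is an absolute $\rho\in(0,1)$ with the following property. If $f$ is holomorphic in $\mathbb D^2$ and has a zero in $(\rho\mathbb D)^2$, then one of the sets
\begin{gather*}
\{z\in(-1,1):f(z,\cdot)\text{ has a zero in }\mathbb D\},\\
\{\zeta\in(-1,1):f(\cdot,\zeta)\text{ has a zero in }\mathbb D\}
\end{gather*}
has measure at least $\rho$.
\end{lem}
\begin{proof}
Otherwise their complements in $(-1,1)$ contain compact sets $E_1,E_2$ of measure greater than $2-\rho$. The potential
\[
v_i(z):=\int_{E_i}\log\Bigl|\frac{1-tz}{z-t}\Bigr|\,dt
\]
is harmonic in $\mathbb D\setminus E_i$, tends to $0$ on the unit circle, and is at most $2+2\log2<7/2$. The zero set of $f$ is an analytic curve avoiding $E_1\times\mathbb D$ and $\mathbb D\times E_2$. So $v_1(z)+v_2(\zeta)$ is harmonic on this curve, and is at most $7/2$ there by the maximum principle. But as $\rho\to0$, each $v_i$ tends to $\int_{-1}^1\log\frac1{|t|}\,dt=2$, uniformly on $\rho\mathbb D$ and in $E_i$. This is a contradiction for small $\rho$.
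\end{proof}

\begin{thm}\label{thm:lower}
Let $L,T>0$ be arbitrary. If $\theta_0\in L^2(\Omega)$ has a null control such that
\[
\|\partial_{x_1}^ku\|_{L^2}\le C\exp\bigl(-e^{k/\log k}\bigr),\qquad k\ge3,
\]
then $\theta_0$ does not depend on $x_1$.
\end{thm}
\begin{proof}
\emph{Step 1: a holomorphic function.} Suppose $\theta_0$ depends on $x_1$. By \eqref{eq:moment}, $u_{j_0}\ne0$ for some $j_0\ge1$. From now on $j\ge1$ has the parity of $j_0$. Repeated integration by parts gives
\[
u_j=\sum_{k\ge1}\frac{(-1)^{k-1}}{(\pi^2\alpha j^2)^k}\bigl[e_j\,\partial_{x_1}^{2k-1}u\bigr]_0^L=\sum_{k\ge1}\frac{a_k(t)}{j^{2k}}.
\]
The $a_k\in L^2(0,T)$ do not depend on $j$ and are not all zero. By the trace inequality, $\|a_k\|_{L^2}\le C\exp(-e^{k/\log k})$ for $k\ge3$. Let $T^*\in(0,T]$ be the least time after which they all vanish, and set
\begin{align*}
A_k(z)&:=\int_0^{T^*}e^{-\pi^2z(T^*-t)}a_k(t)\,dt,\\
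\Psi(z,\zeta)&:=\sum_{k\ge1}A_k(z)(\zeta/z)^k.
\end{align*}
Then $\Psi\not\equiv0$ is holomorphic for $\operatorname{Re}z>0$ and $\zeta\in\mathbb C$. After scaling $u$ and $\theta_0$, we have $|\Psi|\le1$ for $\operatorname{Re}z\ge1$ and $|\zeta|\le\alpha+3$. With $\zeta_p:=\mu_p/j^2=\alpha+n^2/j^2$, \eqref{eq:moment} gives
\begin{equation}\label{eq:small}
|\Psi(\mu_p,\zeta_p)|\le Ce^{-\pi^2T^*\mu_p}.
\end{equation}
Choose $z_0>1$ and a compact interval $J\subset(\alpha+1,\alpha+2)$ of positive length on which $\Psi(z_0,\cdot)$ has no zero. For large $l$ let $\Lambda:=4^l$ and $N:=l\log l$.

\emph{Step 2: zeros in each variable.} For $\zeta\in J$, let $h_l(\zeta)$ be the number of zeros of $\Psi(\cdot,\zeta)$ with $\Lambda\le\operatorname{Re}z\le2\Lambda$ and $|\operatorname{Im}z|\le\Lambda$. On this box, the Green function of $\{\operatorname{Re}z>1\}$ with pole $z_0$ is at least $c/\Lambda$. Jensen's inequality yields
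\begin{equation}\label{eq:blaschke}
\sum_l4^{-l}h_l(\zeta)\le C,\qquad\zeta\in J.
\end{equation}

Suppose $a_k\ne0$ has a support ending at $T^*-\tau$. By the theorems of Paley--Wiener and Ahlfors--Heins \cite[Ch.~6--7]{Boas}, $z^{-1}\log|A_k(z)|\to-\pi^2\tau$ as $z\to+\infty$ outside a set of finite logarithmic measure. The choice of $k$ makes $\tau$ as small as we wish. Let $\ep\in(0,1)$. By Cauchy's estimate, for large $l$,
\begin{equation}\label{eq:regular}
\max_{|\zeta|\le1}|\Psi(z,\zeta)|\ge e^{-\ep\Lambda}
\end{equation}
for all $z\in[\Lambda,2\Lambda]$ outside a set of measure $\ep\Lambda$. Call these $z$ \emph{regular}.

For regular $z$, the Riesz decomposition of the nonpositive subharmonic function $\log|\Psi(z,\cdot)|$ in $|\zeta|<\alpha+3$ gives
\begin{equation}\label{eq:L1}
\int_J\bigl|\log|\Psi(z,\zeta)|\bigr|\,d\zeta\le C\ep\Lambda.
\end{equation}
Moreover $e^{k/\log k}\ge2k\Lambda$ for $k\ge CN$, so $|\Psi(z,\zeta)|\le e^{CN\Lambda}$ for $|\zeta|\le e^\Lambda$. By \eqref{eq:regular} and Jensen's formula, $\Psi(z,\cdot)$ has at most $CN$ zeros in $|\zeta|\le\alpha+3$. These constants do not depend on $\ep$.

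\emph{Step 3: disjoint cells.} For some $c_1>0$ and all large $l$, at least $2c_1\Lambda$ points $p$ have $\mu_p\in[5\Lambda/4,7\Lambda/4]$ and $\zeta_p$ in the middle half of $J$. Given $K\ge1$ and $c_0>0$, let $W:=KN$ and $\eta:=c_0/W$. The \emph{cell} of such a point is the bidisc
\[
|z-\mu_p|<W,\qquad|\zeta-\zeta_p|<\eta.
\]
We have $j=\sqrt{\mu_p/\zeta_p}$ and $n=j\sqrt{\zeta_p-\alpha}$. So for large $l$, if two cells meet, then $|p-q|\le C\eta\sqrt\Lambda$ and $|\mu_p-\mu_q|\le2W$. By lemma~\ref{lem:pairs} this happens for at most $C\Lambda\eta W=Cc_0\Lambda$ pairs. We fix $c_0$, independently of $K$ and $\ep$, so that at least $c_1\Lambda$ cells are pairwise disjoint. We keep only those. Their real points lie in $[\Lambda,2\Lambda]\times J$.

\emph{Step 4: counting.} By lemma~\ref{lem:cross}, each cell is of at least one of the following three types.

(a) $\Psi$ has no zero in the cell shrunk by the factor $\rho$. By \eqref{eq:small} and Harnack's inequality, $\log|\Psi|\le-c\Lambda$ on the cell shrunk by $\rho/2$, whose real points have area $\rho^2c_0$. By \eqref{eq:L1} and the bound on the non-regular $z$, this inequality holds on an area at most $C\ep\Lambda$ of $[\Lambda,2\Lambda]\times J$. There are thus at most $C\ep\Lambda$ such cells.

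(b) For a set of real $z$ of measure at least $\rho W$, the cell contains a zero $(z,\zeta)$. A regular $z$ serves at most $CN$ cells. Any $z$ serves at most $1/\eta$ cells, since they are disjoint. The number of such cells is at most
\[
\frac{CN\Lambda+\ep\Lambda/\eta}{\rho W}\le C\Bigl(\frac1K+\ep\Bigr)\Lambda.
\]

(c) For a set of real $\zeta$ of measure at least $\rho\eta$, the cell contains a zero $(z,\zeta)$. There are at most $(\rho\eta)^{-1}\int_Jh_l$ such cells.

Fix $K$ large and $\ep$ small. For large $l$, at least $c_1\Lambda/2$ cells are then of type (c), so that
\[
4^{-l}\int_Jh_l(\zeta)\,d\zeta\ge\frac c{l\log l}.
\]
The sum over $l$ diverges, which contradicts \eqref{eq:blaschke}.
\end{proof}

For rational $L^2$ an obstruction appears much earlier.

\begin{thm}\label{thm:rational}
Let $L^2\in\mathbb Q$. There is a $\theta_0\in L^2(\Omega)$ such that, for all $T>0$ and $c>1/\log2$, no null control satisfies $\|\partial_{x_1}^ku\|_{L^2}=O(\exp(-k^{c\log\log k}))$.
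\end{thm}
\begin{proof}
Write $\alpha=a_1/a_2$ with positive integers $a_1,a_2$. Up to finitely many, the primes of the form $x^2+a_1a_2y^2$ are those which split completely in a ring class field \cite[\S9]{Cox}. By Chebotarev's theorem they have positive natural density. The product $M_i$ of the first $i$ of them not dividing $2a_1a_2$ thus satisfies $\log M_i\sim i\log i$.

Choosing one of the two conjugate factors of each prime gives $2^i$ distinct elements $x+y\sqrt{-a_1a_2}$ of norm $M_i$. The points $p=(|x|,a_1|y|)$ all have $\mu_p=\alpha M_i$, and there are at least $2^{i-2}$ of them. Let $i\ge5$ and $k:=2^{i-3}$. Some unit combination $\Phi_i$ of these $\varphi_p$ has a trace $g_i$ on $x_2=1$ orthogonal to the polynomials of degree less than $k$. The indices $j$ of these points are distinct, so $\|g_i\|_{L^2}\le\sqrt2$. Taylor's formula then gives, with $C$ independent of $i$,
\[
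\Bigl|\int_0^Lu(t,x_1)g_i(x_1)\,dx_1\Bigr|\le C\|\partial_{x_1}^ku(t,\cdot)\|_{L^2}.
\]
Let $\theta_0:=\sum_{i\ge5}2^{-i}\Phi_i$. By \eqref{eq:moment}, every null control satisfies
\[
2^{-i}e^{-\pi^2\alpha M_iT}\le C\|\partial_{x_1}^ku\|_{L^2}.
\]
Since $\log M_i\sim\log k\,\log\log k/\log2$, the theorem follows.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} show that for almost every $L$, the bound $O(\exp(-e^{k^\beta}))$ can be achieved for all states exactly when $\beta<1$. Theorems \ref{thm:upper} and \ref{thm:rational} identify the critical constant $1/\log2$ for rational $L^2$. We have not decided the case $c=1/\log2$, nor found the best power of $\log k$ in the first case of theorem~\ref{thm:upper}.

\end{document}
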